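\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\sH}{\mathsf H}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Price of Empirical Bayes in Multi-Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In empirical Bayesian multi-bandit learning, $N$ contextual bandits with parameters drawn from an unknown prior run side by side, each for about $T$ rounds. We determine how much regret this costs relative to the Bayes-optimal policy that knows the prior. For a fixed number of arms and a fixed dimension, and up to powers of $\log T$, the minimax excess regret per instance is $\sqrt T\,N^{-1/4}$ when only the mean of a Gaussian prior is unknown, $\sqrt T\,N^{-1/6}$ when its covariance is unknown as well, and $\sqrt{T/\log N}$ when the prior is arbitrary. Thus learning the covariance changes the exponent, and dropping the Gaussian assumption requires exponentially many instances. None of the rates is the parametric one, because each instance must act before any instance has enough data to reveal the fine structure of the prior. For Gaussian priors we also find the minimax rate of a data-poor instance, which improves to $\sqrt{T/N}$ as the other instances get ahead of it. The upper bounds allow singular covariances and need no margin or covariate diversity condition.
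\end{abstract}

\section{Introduction}

A platform that serves many users, stores or hospitals faces many related bandit problems at once. A hierarchical model describes the relation by drawing the parameters of all instances from one prior. Knowing that prior would tell the learner which arms deserve exploration and what one observation implies about another. In practice the prior is unknown, and the empirical Bayes approach of \citet{robbins} is to estimate it from the instances themselves.

\citet{jz} bring this approach to linear contextual bandits with interleaved arrivals. They point out that earlier hierarchical methods neglect the estimation of the prior covariance, and they report good empirical results from estimating it. Their analysis, however, treats the covariance as known. With $N$ instances and $T$ arrivals per instance, their bounds are also at least of order $N\sqrt T$, which separate learners already attain. This leaves open the question behind the method: \emph{how close can a learner that estimates the prior come to one that knows it?} Two further questions are whether the covariance is really the hard part, and what is lost if the prior is not Gaussian.

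We answer these questions against the strongest known-prior benchmark, the Bayes-optimal policy, with leading constant one. Table~\ref{tab} gives the rates.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Unknown & Excess regret per instance & Instances needed for excess $\varepsilon\sqrt T$\\
\midrule
Gaussian mean & $\sqrt T\,N^{-1/4}$ & $N\approx\varepsilon^{-4}$\\
Gaussian mean and covariance & $\sqrt T\,N^{-1/6}$ & $N\approx\varepsilon^{-6}$\\
The entire prior & $\sqrt{T/\log N}$ & $\log N\approx\varepsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates with balanced arrivals. The upper and lower bounds match for $N\le T^2$, $N\le T^3$ and $\log N\le\sqrt T$, respectively. Rates and ranges omit powers of $\log T$.}
\label{tab}
\end{table}

One might expect $N^{-1/2}$ in the first two rows, since the prior has finitely many parameters. The obstacle is timing. After $m$ rounds per instance, the learner has seen each parameter at resolution $m^{-1/2}$ at best. Yet the optimal action at that moment can depend on the prior at resolution $T^{-1/2}$, and acting without this knowledge for $m$ rounds can cost $\sqrt m$. Pooling $N$ instances lets the learner extrapolate from horizon $m$ to a longer horizon, but only so far. The three rates reflect how far this is possible for a mean, a covariance and a general distribution.

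Our contributions are the following.
\begin{itemize}
\item We give an empirical Bayes policy that attains the first two rates uniformly over Gaussian priors of any rank (Theorem~\ref{thm:gauss}). Its excess regret is $o(\sqrt T)$ per instance once $N$ exceeds a power of $\log T$. A deconvolution variant attains the third rate (Theorem~\ref{thm:np}).
\item We prove matching lower bounds for all policies (Theorem~\ref{thm:lower}). They hold with two independent arms and five-dimensional contexts. The two priors that force $N^{-1/6}$ differ in a single diagonal entry of the covariance matrix.
\item For Gaussian priors, we obtain matching bounds for an instance that receives $\varrho\le N$ times less data than each of the others. With unknown covariance the rate is $\sqrt T(\varrho^2N)^{-1/6}$.
\item We show that, under every sub-Gaussian prior, the regret of the Bayes-optimal policy has second moment $\tO(T)$ (Lemma~\ref{lem:moment}). This gives a sensitivity bound for a safeguarded Bayes-optimal policy run with the wrong prior (Lemma~\ref{lem:transfer}).
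\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:est} estimates the prior, and Section~\ref{sec:alg} turns the estimate into a policy. Section~\ref{sec:regret} states the regret bounds and Section~\ref{sec:concl} discusses their limits. Proofs are in the appendices.

\section{Related Works}\label{sec:related}

We take the arrival model and the data-balanced and data-poor settings from \citet{jz}, who follow \citet{xu}. Both papers bound the regret for fixed instance parameters, as do \citet{cella} under a low-rank assumption. Hierarchical Thompson sampling has been analyzed for sequential tasks \citep{kveton,basu} and for concurrent tasks \citep{hong}, with known covariance in the Gaussian case. In these bounds, learning the prior mean adds a small term to an \emph{upper bound} on the known-prior regret. Such a statement does not control the gap to the regret that the best known-prior policy actually incurs.

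The closest work compares directly with a known-prior algorithm. For a sequence of pricing problems, \citet{bastani} compete with Thompson sampling under the true Gaussian prior. Omitting dimension factors, their total excess is $\tO(\sqrt{NT})$ with known covariance. With unknown covariance it is $\tO(\min\{N\sqrt T,\sqrt N\,T^{3/2}\})$, which improves on prior-free learning when $N$ exceeds $T^2$. \citet{peleg} study a related comparison for linear bandits. \citet{simchowitz} bound the sensitivity of Thompson sampling and similar algorithms by $T^2$ times the total variation distance between priors. \citet{rimon} compete with the Bayes-optimal policy, given the exact parameters of training tasks. These analyses learn the prior from earlier tasks. In our model all instances start together, and we know of no earlier minimax rate for the excess over the Bayes-optimal policy in it.

For estimation problems, sharp rates for the excess over the Bayes rule are known \citep{pw}. There a Bayes rule acts at the same noise level at which the prior is observed, so no extrapolation is needed. Our nonparametric rate is closer in origin to logarithmic rates in deconvolution \citep{fan} and to the logarithmic range of extrapolation in species estimation \citep{orlitsky}.

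Several of our tools adapt known ideas. Exploring an action in inverse proportion to its gap is the principle of \citet{agarwal}. Replaying adaptively computed rules to obtain a nonadaptive design is used by \citet{zanette}. Our second moment bound rests on a trade-off between costs $\sqrt m$ and $T/\sqrt m$, of the kind studied by \citet{lattimore}.

\section{Problem Formulation}\label{sec:problem}

There are $N\ge3$ instances, $K\ge2$ arms and $n$ time steps. At step $t$, instance $Z_t=j$ is drawn with probability $p_j$, and a context $x_t\in\mathbb R^d$ is drawn from $P$, independently of each other and of the past. The learner sees both, chooses an arm $k$, and receives $x_t^\top\beta_{k,j}$ plus independent $\cN(0,1)$ noise. The vectors $\theta_j=(\beta_{1,j},\dots,\beta_{K,j})\in\mathbb R^D$, with $D=Kd$, are i.i.d.\ from an unknown prior $G$. Writing $\phi(x,k)=e_k\otimes x$, the mean reward is $\langle\theta_j,\phi(x,k)\rangle$. For an integer $T\ge3$, we consider two settings.
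\begin{itemize}
\item Data-balanced: $p_j=1/N$ and $n=NT$.
\item Data-poor: $p_j=\varrho p_1$ for $j\ge2$, where $\varrho\le N$ is a positive integer, and $n=T(1+\varrho(N-1))$. Instance $1$ then expects $T$ arrivals. The case $\varrho=1$ is the balanced one.
\end{itemize}

\begin{assumption}\label{ass}
The contexts satisfy $\|x\|\le1$ and $\E xx^\top\succeq\lambda_0I$ for some $\lambda_0>0$. The prior satisfies $\E_G\exp(\|\theta\|^2/b^2)\le2$ for some $b\ge1$. The learner knows $P,\lambda_0,b,n$ and $(p_j)$.
\end{assumption}

Let $\cG_\infty$ be the set of all priors allowed by Assumption~\ref{ass}. Let $\cG_2$ be the set of its Gaussian members, and $\cG_1$ the set of its Gaussian members with a given, known covariance. The model of \citet{jz} is the block-diagonal case of $\cG_2$.

For a parameter $\theta$, the gap of arm $k$ is $\Delta(x,k)=\max_l\langle\theta,\phi(x,l)-\phi(x,k)\rangle$. The regret of a run is the sum of the gaps of the arms played. Let $R_{j,n}(\pi,G)$ be the expected regret of policy $\pi$ on instance $j$, where the expectation includes the parameters. The instance-specific and average excess regrets are
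\[
\cE_j(\pi,G)=R_{j,n}(\pi,G)-\inf_{\pi'}R_{j,n}(\pi',G),\qquad
\cE(\pi,G)=\frac1N\sum_{j=1}^N\cE_j(\pi,G).
\]
The competitor $\pi'$ may depend on $G$. Given $G$, the instances are independent, so the Bayes-optimal policy attains all $N$ infima at once.

For a single instance with exactly $t$ rounds, let $r_t^*(G)$ be the smallest expected regret. Let $\pi_G$ be a policy attaining $r_T^*(G)$, which exists by backward induction.

\paragraph{Notation} Put $L=\log T$ and $L_0=\log(DT^{20})$. We write $A\lesssim A'$ or $A=\tO(A')$ if $A\le C(DbL/\lambda_0)^CA'$ for an absolute constant $C$. No function of $N$ is hidden. An event holds with high probability (w.h.p.) if it has probability $1-O(T^{-20})$. For example, $\|\theta\|\le5b\sqrt L$ w.h.p. The regret of $T$ rounds is at most $2T\|\theta\|$. By the Cauchy--Schwarz inequality, events of probability $O(T^{-17})$ therefore contribute $\tO(1)$ to its first two moments.

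\section{Estimation}\label{sec:est}

The data used to estimate the prior must be cheap to collect. They must also cover every direction that a good long-run policy might explore, including directions that require playing bad arms. We first describe how one instance collects such data.

\subsection{Estimation of $\theta$ and its Uncertainty}

\paragraph{Step 1: Pilot run} Fix an integer $1\le m\le T$. Let $\phi_i$ and $y_i$ be the feature and reward of the instance's $i$th round, and set
\[
V_t=I+\sum_{i<t}\phi_i\phi_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i<t}\phi_iy_i,\qquad w_t(x,k)=\|\phi(x,k)\|_{V_t^{-1}}^2.
\]
In round $t\le m$, the pilot uses the rule
\[
a_t(x)=\arg\max_k\big\{\langle\hat\theta_t,\phi(x,k)\rangle+\sqrt m\,w_t(x,k)\big\},
\]
with ties broken by index. Note that the bonus is a squared confidence width. Let $\tau$ be the pilot's history, and write $V,\hat\theta,w$ for the values at $t=m+1$. Let $\hat\Delta$ denote the gaps computed from $\hat\theta$. A \emph{greedy} arm is one with $\hat\Delta=0$.

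\begin{lemma}\label{lem:pilot}
There are a number $c_*$ with $5b\sqrt L\le c_*\lesssim1$, depending only on $T,D,b$, and a function $h\ge0$ determined by $\tau$, such that the following hold w.h.p.\ under every $G\in\cG_\infty$.
\begin{enumerate}
\item[(a)] The pilot's regret and $\sum_{t\le m}\E_x\Delta(x,a_t(x))$ are both $\tO(\sqrt m)$.
\item[(b)] For all $x$ and $k$,
\[
\sqrt m\,w(x,k)\le2\Delta(x,k)+2h(x),\qquad |\hat\Delta(x,k)-\Delta(x,k)|\le\tfrac12\Delta(x,k)+3h(x).
\]
\item[(c)] $\E_xh(x)\lesssim1/\sqrt m$, and the sum of $h$ over $T$ fresh contexts is at most $c_*T/(10\sqrt m)$.
\end{enumerate}
\end{lemma}

Part (b) says that the directions left uncertain are expensive for every policy to explore. Taking $m=T$ in (a) gives $r_T^*(G)\lesssim\sqrt T$.

\paragraph{Step 2: Replay} Apply the rules $a_1,\dots,a_m$ to $m$ new contexts, and then play each arm $\lceil3L_0/\lambda_0\rceil$ times. Let $U$ be the Gram matrix of these rounds. If $4U\succeq V$, let $Y$ be their least squares estimate plus independent $\cN(0,4V^{-1}-U^{-1})$ noise. Otherwise the replay fails. The two steps take $m_1=2m+K\lceil3L_0/\lambda_0\rceil$ rounds.

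\begin{lemma}\label{lem:replay}
The replay succeeds w.h.p. Given $\theta$, $\tau$ and success, $Y\sim\cN(\theta,4V^{-1})$.
\end{lemma}

\subsection{Estimation of the Prior}

For $u>0$, let $Q_G^u$ be the law of $(\tau,Y)$ when $\theta\sim G$, $\tau$ is a pilot history, and
\[
Y\mid\theta,\tau\sim\cN\big(\theta,(uV)^{-1}\big).
\]
Apart from failures, one replay gives a sample from $Q_G^{1/4}$. Averaging $\varrho$ replays gives a sample from $Q_G^{\varrho/4}$.

For $\kappa\in\{1,2\}$, fix a minimal $T^{-10}$-net of $\cG_\kappa$, using the Euclidean distance between the pairs $(\mu,\Sigma^{1/2})$. Given $J$ independent samples from $Q_G^u$, let $\hat G$ maximize their likelihood over the net.

\subsubsection{Estimation error bound analysis}

Let $H^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ be the squared Hellinger distance. Planning for horizon $T$ will require accuracy in the experiment $Q^v$ with $v\approx T/m$, which is much more informative than the one observed.

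\begin{theorem}\label{thm:est}
Let $\kappa\in\{1,2\}$ and $v\ge u>0$. For all $G,G'\in\cG_\kappa$,
\[
H^2(Q_G^v,Q_{G'}^v)\le(v/u)^\kappa H^2(Q_G^u,Q_{G'}^u).
\]
If $J\le T^3$ and $u\le T^3$, then $\E H^2(Q_G^v,Q_{\hat G}^v)\lesssim(v/u)^\kappa/J$.
\end{theorem}

The bound involves no eigenvalue of the prior covariance, although the design $V$ depends on $\theta$ through the pilot's rewards. The proof, in Appendix~\ref{app:est}, compares the two Gaussian posteriors separately for each history $\tau$.

\section{Algorithms}\label{sec:alg}

A Bayes-optimal policy with a slightly wrong prior can occasionally incur very large regret. We use the pilot to limit the damage. Define a score and a budget by
\[
\ell(x,k)=\hat\Delta(x,k)+\sqrt m\,w(x,k),\qquad B=c_*T/\sqrt m.
\]
The \emph{guarded run} of a $T$-round policy $\pi$ starts $\pi$ with an empty history. It follows $\pi$ as long as the total score, including that of the proposed arm, is at most $B$. The first time this fails, the run is \emph{interrupted} and plays greedy arms from then on.

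\begin{algorithm}[h]
\caption{Guarded empirical Bayes for $\cG_\kappa$, $\kappa\in\{1,2\}$, in the data-balanced setting.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $J=\min\{\lfloor N/2\rfloor,T^{\kappa+1}\}$, $m=\lceil TJ^{-1/(\kappa+1)}\rceil$ and $n_0=2m_1n/T$.
\STATE Until step $n_0$, each instance performs Steps 1 and 2 and then plays greedy arms.
\STATE Split the instances into two fixed halves. For each half, compute $\hat G$ from $J$ fixed instances of the other half.
\STATE After step $n_0$, each instance performs the guarded run of $\pi_{\hat G}$.
\STATE On any arrival beyond these $T$ rounds, it reuses the decision rule of a uniformly chosen one of them.
\end{algorithmic}
\end{algorithm}

The procedure stops at step $n$, whichever line it has reached. An instance plays arbitrarily if data that it needs are incomplete at step $n_0$ or come from a failed replay.

\paragraph{Data-poor variant} Take $m=\lceil T(\varrho^\kappa N)^{-1/(\kappa+1)}\rceil$. Every instance $j\ge2$ performs a pilot and $\varrho$ replays, and reports its pilot history and the average of its $\varrho$ estimates. It then runs a new pilot of length $\varrho T$, extended as in line 5. Instance $1$ follows Algorithm~\ref{alg}, with $\hat G$ computed from these $J=N-1$ reports.

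\paragraph{Nonparametric variant} A fraction $1/T$ of the instances play uniformly random arms, and $\hat G$ is obtained from their first $m$ rounds by deconvolution. The others run a pilot and then switch to $\pi_{\hat G}$. Appendix~\ref{app:np} gives the details.

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}\label{thm:gauss}
Let Assumption~\ref{ass} hold and $\kappa\in\{1,2\}$. In the data-balanced setting, Algorithm~\ref{alg} satisfies
\[
\sup_{G\in\cG_\kappa}\max_j\cE_j(\pi,G)\lesssim1+\sqrt T\,N^{-1/(2\kappa+2)}.
\]
In the data-poor setting with $\varrho^\kappa N\le T^{\kappa+1}$, its variant satisfies
\[
\sup_{G\in\cG_\kappa}\cE_1(\pi,G)\lesssim\sqrt T\,(\varrho^\kappa N)^{-1/(2\kappa+2)},
\]
and every other instance has $R_{j,n}\lesssim\sqrt{\varrho T}$.
\end{theorem}

\begin{theorem}\label{thm:np}
Under Assumption~\ref{ass}, in the data-balanced setting, the nonparametric variant satisfies
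\[
\sup_{G\in\cG_\infty}\cE(\pi,G)\lesssim1+\sqrt{T/\log N}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K=2$, $d=5$, $b=4$ and $\lambda_0=1/300$, and let $T$ exceed an absolute constant. In each case below there is a context distribution (and, for $\cG_1$, a covariance) for which the bound holds for every policy $\pi$.
\begin{enumerate}
\item[(a)] If $\kappa\in\{1,2\}$ and $\varrho^\kappa N\le(T/L^{100})^{\kappa+1}$, then
\[
\sup_{G\in\cG_\kappa}\cE_1(\pi,G)\ge L^{-26}\sqrt T\,(\varrho^\kappa N)^{-1/(2\kappa+2)}.
\]
When $\varrho=1$, the same bound holds for $\cE$.
\item[(b)] If $\varrho=1$ and $\log N\le\sqrt T/L^{17}$, then
$\sup_{G\in\cG_\infty}\cE(\pi,G)\ge L^{-26}\sqrt{T/\log N}$.
\end{enumerate}
\end{theorem}

Together these theorems prove Table~\ref{tab}. Summed over instances, an unknown mean costs $N^{3/4}\sqrt T$, and an unknown covariance raises the cost to $N^{5/6}\sqrt T$. For arbitrary priors and any $N$ polynomial in $T$, sharing improves the worst-case excess of separate learners by at most a power of $\log T$. The data-poor bounds show the role of timing: at $\varrho=N$, both Gaussian rates become $\sqrt{T/N}$.

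The proof of Theorem~\ref{thm:gauss} has three steps. First, a guarded run can be simulated from the experiment $Q^v$ with $v\approx T/m$. Second, the regret of a Bayes-optimal policy has second moment $\tO(T)$, so a small Hellinger error $\sH$ in that experiment costs about $\sqrt T\,\sH$. Third, Theorem~\ref{thm:est} bounds $\sH$. The excess is then about
\[
\sqrt m+\sqrt T\,(T/m)^{\kappa/2}N^{-1/2},
\]
and our choice of $m$ balances the two terms.

The proof of Theorem~\ref{thm:lower} shows that the cost $\sqrt m$ cannot be avoided. Each instance can buy information by playing a bad arm. The information has a short-run use, which is lost unless it is bought in the first $m$ rounds. It is worth its price only if it also has a long-run use. Whether it does depends on a feature of the prior that all $N$ instances together cannot detect within $m$ rounds.

\section{Conclusion}\label{sec:concl}

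Empirical Bayes can approach the Bayes-optimal policy even when all bandit instances start together. The speed is governed by how well a prior can be extrapolated from a short horizon to a long one. This supports the emphasis that \citet{jz} place on the covariance, and it shows that the Gaussian assumption has a large statistical benefit when it is correct.

The results have several limitations. The policies use a grid search and a Bayes-optimal planner, so they are not computationally efficient, and we report no experiments. The upper bounds assume that the context distribution and noise variance are known. We have not optimized the dependence on $K$, $d$ and $\log T$, and the lower bounds are informative only for large $T$. Finally, the rates are minimax. The hard priors depend on $N$ and $T$ and have singular covariances, so faster rates may hold for a fixed, well-conditioned prior.

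\appendix

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Given $\tau$, the posteriors under $G$ and $G'$ are Gaussian, say $\cN(\mu,S)$ and $\cN(\mu',S')$. Put
\[
E=\frac{S-S'}2,\qquad C_z(u)=\frac{S+S'}2+zE+(uV)^{-1}\quad(|z|\le1).
\]
The two conditional laws of $Y$ have Hellinger affinity $e^{-\mathsf b_\tau(u)}$, where
\begin{align*}
\mathsf b_\tau(u)&=\frac18\|\mu-\mu'\|^2_{C_0(u)^{-1}}+\frac14\log\frac{(\det C_0(u))^2}{\det C_1(u)\det C_{-1}(u)}\\
&=\frac18\|\mu-\mu'\|^2_{C_0(u)^{-1}}+\frac14\int_{-1}^1(1-|z|)\tr\big[(C_z(u)^{-1}E)^2\big]\,dz.
\end{align*}
The second line is Taylor's formula for $z\mapsto\log\det C_z(u)$.

Let $\Lambda=v/u$. Then $C_z(v)^{-1}\preceq\Lambda C_z(u)^{-1}$. If $0\preceq A\preceq A'$, then $\tr(AEAE)\le\tr(A'EAE)\le\tr(A'EA'E)$. Passing from $u$ to $v$ therefore multiplies the first term by at most $\Lambda$ and the second by at most $\Lambda^2$. In $\cG_1$ we have $S=S'$, so the second term vanishes. Hence $\mathsf b_\tau(v)\le\Lambda^\kappa\mathsf b_\tau(u)$.

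If $q$ and $q'$ are the two laws of $\tau$, then
\[
H^2(Q_G^u,Q_{G'}^u)=H^2(q,q')+\int\big(1-e^{-\mathsf b_\tau(u)}\big)\sqrt{dq\,dq'}.
\]
The first claim follows from $1-e^{-ax}\le a(1-e^{-x})$, valid for $a\ge1$ and $x\ge0$.

It remains to prove the second claim for $v=u$. Since $\|\mu\|^2+\tr\Sigma\le b^2$ on $\cG_2$, the size $\mathsf n$ of the net satisfies $\log\mathsf n\lesssim1$. Let $G'$ be the net point nearest to $G$. We can couple the two priors so that $\E\|\theta-\theta'\|^2\le T^{-20}$. By the chain rule and convexity,
\[
H^2(Q_G^u,Q_{G'}^u)\le\mathrm{KL}(Q_G^u\,\|\,Q_{G'}^u)\le\tfrac12\big(m+u(m+1)\big)T^{-20}\le T^{-15}.
\]
By Pinsker's inequality, the laws of $J$ samples differ by at most $T^{-6}$ in total variation.

Under $G'$, Markov's inequality for the square root of the likelihood ratio gives
$\PP(\hat G=G'')\le\exp\{-JH^2(Q^u_{G'},Q^u_{G''})\}$ for every net point $G''$. A union bound and integration give $\E H^2(Q^u_{G'},Q^u_{\hat G})\le(1+\log\mathsf n)/J$. The triangle inequality for $H$ completes the proof.\qed

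\section{Proof of Theorem \ref{thm:gauss}}

Couple the guarded run of a policy $\pi$ with its unguarded run, using the same contexts throughout and the same rewards until interruption. Let $\bar R$ and $R$ be their regrets over $T$ rounds, excluding the pilot. Write $\bar r(\pi,G)=\E_G\bar R$ and
\[
s=B/\sqrt m=c_*T/m.
\]

\begin{lemma}\label{lem:guard}
The Gram matrix of the rounds before interruption is always $\preceq sV$. Under any $G\in\cG_\infty$, w.h.p.\ the regret of those rounds is at most $\min\{R,3B\}$, interruption implies $R>B/7$, and
\[
\bar R\le3B,\qquad \bar R\le R+B\,\mathbb I(R>B/7)\le8R.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\phi\phi^\top\preceq wV$ and $\sqrt m\,w\le\ell$. By Lemma~\ref{lem:pilot}, w.h.p.\ $\sum_th(x_t)\le B/10$ and
\[
\Delta\le2\hat\Delta+6h\le2\ell+6h,\qquad \ell\le\tfrac72\Delta+5h.
\]
The rounds before interruption have total score at most $B$, and the later ones have $\hat\Delta=0$. So $\bar R\le2B+6B/10$, and the later rounds contribute at most $6B/10$. Interruption implies $B<\frac72R+\frac B2$.
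\end{proof}

\begin{lemma}\label{lem:moment}
For every $G\in\cG_\infty$, the regret $R$ of $\pi_G$ satisfies $\E_GR^2\lesssim T$.
\end{lemma}
\begin{proof}
For any integer $1\le m\le T$, consider the following competitor. It runs a pilot of length $m$, follows $\pi_G$ until interruption, and then starts a new pilot of length $T$. Stopping it after $T$ rounds in total can only lower its regret. By the optimality of $\pi_G$ and Lemmas~\ref{lem:pilot} and~\ref{lem:guard},
\[
\E R\le\tO(\sqrt m)+\E\min\{R,3B\}+\tO(\sqrt T)\,\PP(R>B/7).
\]
Markov's inequality gives $\PP(R>B/7)\le7r_T^*(G)/B\lesssim\sqrt{m/T}$. Therefore
\[
\E\big(R-3c_*T/\sqrt m\big)_+\lesssim\sqrt m .
\]
Let $z_0=3c_*\sqrt T$ and $z_1=3c_*T$. For $z\in[z_0,z_1]$, the choice $m=\lceil(z_1/z)^2\rceil$ gives $\E(R-z)_+\lesssim T/z$. Also $R\le2T\|\theta\|\le z_1$ w.h.p. Hence
\[
\E R^2=2\int_0^{z_1}\E(R-z)_+\,dz+\E(R-z_1)_+^2\lesssim z_0\,\E R+T\log(z_1/z_0)+1\lesssim T.\qedhere
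\]
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $G,G'\in\cG_\infty$ and $\sH=H(Q_G^{3s},Q_{G'}^{3s})$. Then
\[
\bar r(\pi_{G'},G)-r_T^*(G)\lesssim\sqrt m+\sqrt T\,\sH+\frac T{\sqrt m}\,\sH^2.
\]
\end{lemma}
\begin{proof}
We first express the difference between the two policies through observable quantities. Start from a sample $(\tau,Y)$ of $Q^{3s}$. By sufficiency of the Gaussian sample mean, we can generate from it $Y_0,Y_1,Y_2$ that are i.i.d.\ $\cN(\theta,(sV)^{-1})$ given $(\theta,\tau)$. Draw $T$ contexts. On these contexts, simulate the actions of the guarded run of $\pi_G$ from $Y_1$, and those of the guarded run of $\pi_{G'}$ from $Y_2$. This is possible by Lemmas~\ref{lem:guard} and~\ref{lem:sim}, since greedy rounds need no rewards.

Let $X$ and $X'$ be the regrets of the two action sequences, computed with $Y_0$ in place of $\theta$. The construction does not use the true prior, so the laws of $(X,X')$ under $G$ and $G'$ are at Hellinger distance at most $\sH$. In $X'-X$ the maxima over arms cancel, leaving a linear function of $Y_0$. Moreover, $Y_0$ has mean $\theta$ given $\theta$, $\tau$ and both runs. Thus
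\begin{equation}\label{eq:unbiased}
\E_F(X'-X)=\bar r(\pi_{G'},F)-\bar r(\pi_G,F),\qquad F\in\{G,G'\}.
\end{equation}

Next we bound $X$. Let $\xi=\|Y_0-\theta\|_{sV}$, so that $\xi^2\sim\chi^2_D$, and let $\epsilon=\sqrt{m/T}\le1$. By the AM--GM inequality and Lemma~\ref{lem:pilot}(b), w.h.p.
\[
|\langle Y_0-\theta,\phi\rangle|\le\xi\sqrt{w/s}\le\frac{\epsilon\sqrt m\,w}4+\frac{\xi^2}{\epsilon B}\le\frac\Delta2+\frac{\epsilon h}2+\frac{\xi^2}{\sqrt T}
\]
for all contexts and arms. Lemmas~\ref{lem:gap} and~\ref{lem:pilot}(c) now give $X\le\frac32\bar R+\tO(\sqrt T)$ w.h.p.\ under either prior, and likewise for $X'$.

By Lemma~\ref{lem:guard}, there is a number $B'\lesssim T/\sqrt m$ such that $X,X'\le B'$ w.h.p.\ under either prior. Truncate both variables at $B'$. Since $0\le X,X'\le2T\|Y_0\|$, this changes their means by $\tO(1)$. Lemmas~\ref{lem:guard} and~\ref{lem:moment} give $\E_GX^2\lesssim T$ and $\E_{G'}X'^2\lesssim T$.

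For densities $q,q'$ we have $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$. The Cauchy--Schwarz inequality therefore gives
\[
|\E_GX-\E_{G'}X|\le2\sqrt{2\,\E_GX^2}\;\sH+2B'\sH^2.
\]
The same bound holds for $X'$ with the priors exchanged. Substituting in \eqref{eq:unbiased},
\begin{equation}\label{eq:swap}
\bar r(\pi_{G'},G)\le\bar r(\pi_G,G)+\bar r(\pi_{G'},G')-\bar r(\pi_G,G')+\tO\Big(1+\sqrt T\,\sH+\frac T{\sqrt m}\sH^2\Big).
\end{equation}

Finally, Lemmas~\ref{lem:guard} and~\ref{lem:moment} give, for $F\in\{G,G'\}$,
\[
\bar r(\pi_F,F)\le r_T^*(F)+49\,\E_FR^2/B+\tO(1)\le r_T^*(F)+\tO(\sqrt m).
\]
A pilot followed by the guarded run of $\pi_G$, stopped after $T$ rounds in total, is a valid policy. Hence $\bar r(\pi_G,G')\ge r_T^*(G')-\tO(\sqrt m)$. Inserting these bounds in \eqref{eq:swap} proves the lemma.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:gauss}}
In the balanced setting, fix any $j$ and put $N_*=J$ and $\varrho=1$. In the data-poor setting, take $j=1$ and $N_*=\varrho^\kappa N$. In both cases $u=\varrho/4$ and
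\[
1\le TN_*^{-1/(\kappa+1)}\le m\le2TN_*^{-1/(\kappa+1)}\le2T/\varrho,
\]
where the last step uses $\varrho\le N$. In particular, $3s\ge u$.

The expected regret of instance $j$ up to step $n_0$ is $\tO(\sqrt m)$. Indeed, Lemma~\ref{lem:pilot}(a) covers the pilot and the replayed rules, and the forced pulls cost $\tO(1)$. There are at most $2m_1$ greedy rounds in expectation, each costing at most $6\,\E_xh\lesssim1/\sqrt m$. If $n_0\ge n$, nothing more is needed for instance $j$.

Otherwise, each instance expects by step $n_0$ at least twice the number of arrivals it needs. It falls short with probability at most $e^{-m_1/4}\le T^{-20}$. Since $\varrho J\le T^3$, the probability that any data needed by $j$ are incomplete or come from a failed replay is $O(T^{-17})$. At a cost of $\tO(1)$, we may thus assume that $\hat G$ is computed from $J$ exact samples of $Q_G^u$, independent of instance $j$ and of the arrivals. By Theorem~\ref{thm:est},
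\[
\E H^2(Q_G^{3s},Q_{\hat G}^{3s})\lesssim\frac{(3s/u)^\kappa}J\lesssim\frac{(T/m)^\kappa}{N_*}\le\frac mT.
\]
Lemma~\ref{lem:transfer} and Jensen's inequality give $\E\,\bar r(\pi_{\hat G},G)\le r_T^*(G)+\tO(\sqrt m)$. By Lemma~\ref{lem:horizon}, the random number of arrivals changes the comparison by $\tO(1)$. Hence $\cE_j\lesssim\sqrt m$, which is the claimed rate.

In the data-poor setting, each other instance pays $\tO(\varrho\sqrt m)$ for its pilot and replays. This is $\tO(\sqrt{\varrho T})$ because $m\le2T/\varrho$. It then pays $\tO(\sqrt{\varrho T})$, by Lemmas~\ref{lem:pilot} and~\ref{lem:horizon} with $\varrho T\le T^4$ in place of $T$.\qed

\section{Proof of Theorem \ref{thm:np}}\label{app:np}

\paragraph{Reduction to density estimation}
Let $g_G$ be the density of $G*\cN(0,I/(2T))$. A sample from $g_G$ can be split into two conditionally independent $\cN(\theta,I/T)$ vectors. Every $T$-round policy $\pi$ has Gram matrix $\preceq TI$. By Lemma~\ref{lem:sim}, it can be simulated from the first vector, and its mean rewards can be evaluated without bias using the second. Its expected total reward is therefore $\int\Psi_\pi g_G$, where $\Psi_\pi$ does not depend on $G$ and $|\Psi_\pi(y)|\le T(\|y\|+\sqrt D)$.

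There is $1\le R_0\lesssim1$ such that the region $\|y\|>R_0$ contributes $\tO(1)$ to this integral, uniformly over $\pi$ and $\cG_\infty$. Set $1/\varepsilon=T(R_0+\sqrt D)(2R_0)^D$, so that $\log(1/\varepsilon)\lesssim1$. Applying this representation to $\pi_G$ and $\pi_{G'}$ shows that the expected regret of $\pi_{G'}$ under $G$ is at most
\begin{equation}\label{eq:np}
r_T^*(G)+\tO(1)+2\|g_G-g_{G'}\|_\infty/\varepsilon.
\end{equation}

\paragraph{The estimator}
Let $4KL_0/\lambda_0\le m\le T$, $u=m\lambda_0/(4K)$ and $n_0=2mN$. Designate $J=\lfloor N/T\rfloor$ instances as scouts, which play uniformly random arms. Call a scout successful if it has $m$ arrivals by step $n_0$ and their Gram matrix is $\succeq uI$. Success does not depend on the parameters or the reward noise. Each scout is successful w.h.p., by Lemma~\ref{lem:chernoff} and a binomial tail bound. By Markov's inequality, at least $J/2$ are successful w.h.p. We condition on this event; off it, the policy is arbitrary.

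Adding Gaussian noise to their least squares estimates gives i.i.d.\ samples $Y$ from $G*\cN(0,I/u)$. Let $\hat\varphi(f)$ be the sample average of $\exp\{\mathrm i\langle f,Y\rangle+\|f\|^2/(2u)\}$. It is unbiased for the characteristic function $\varphi_G(f)$, with standard deviation at most $e^{\|f\|^2/(2u)}\sqrt{2/J}$. Put
\[
f_0^2=8T\log\big(2(8\pi T)^{D/2}/\varepsilon\big)\lesssim T.
\]
Choose $\hat G$ from a countable weakly dense subset of $\cG_\infty$ to minimize $\int_{\|f\|\le f_0}|\varphi_{\hat G}-\hat\varphi|$ to within $\varepsilon$. By Fourier inversion,
\begin{align*}
\E\|g_G-g_{\hat G}\|_\infty&\le\E\int_{\|f\|\le f_0}|\varphi_G-\varphi_{\hat G}|\,df+2\int_{\|f\|>f_0}e^{-\|f\|^2/(4T)}df\\
&\le2\varepsilon+2(2f_0)^De^{f_0^2/(2u)}\sqrt{2/J}.
\end{align*}
There is $c_1\lesssim1$, not depending on $m$, such that this is at most $3\varepsilon$ whenever $\log N\ge c_1T/m$.

\paragraph{The policy}
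Take $m=\lceil\max\{c_1T/\log N,\,4KL_0/\lambda_0\}\rceil$. If $2m\ge T$, run a pilot of length $T$ on every instance, extended as in Lemma~\ref{lem:horizon}. Its regret is $\tO(\sqrt T)=\tO(\sqrt m)$.

Otherwise, each instance that is not a scout runs a pilot of length $m$ and plays greedy arms until step $n_0$. This costs $\tO(\sqrt m)$. It then starts $\pi_{\hat G}$ with an empty history, extended as in Lemma~\ref{lem:horizon}. Since $\hat G$ is independent of this instance's parameter, \eqref{eq:np} and Lemma~\ref{lem:horizon} give $\cE_j\lesssim\sqrt m$. The scouts have total expected regret at most $2bTJ\le2bN$. Hence $\cE\lesssim\sqrt m\lesssim1+\sqrt{T/\log N}$.\qed

\section{Proof of Theorem \ref{thm:lower}}

In this appendix, $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $T\to\infty$, uniformly over all other quantities.

\paragraph{Step 1: Construction}
Let $m$ be an integer with $L^{64}\le m\le TL^{-32}$, chosen in Step 5. Put $n_0=2mn/T$ and
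\begin{gather*}
\iota=L^{-8},\qquad \upsilon=\iota\sqrt m/L,\qquad c=L\upsilon,\qquad g=L^2c,\qquad \omega=28L^3\sqrt m/T,\\
\sigma^2=L^4\omega/\sqrt T,\qquad \delta^2=L^{10}/T,\qquad M=\lfloor1/(64\delta^2m)\rfloor .
\end{gather*}
We will prove a lower bound of order $\upsilon$. For large $T$,
\[
\upsilon\ge L^{23},\qquad \iota g=o(\upsilon),\qquad \iota\omega T=28L^4\upsilon,\qquad \omega^2T\le\iota,\qquad \sigma^2T\le1.
\]

Let $W,W',W''$ be standard normal variables and $\epsilon_0,\dots,\epsilon_M$ uniform signs, all independent. Arm 1 has parameter $0$. Arm 2 has parameter $(1,\vartheta_1,\vartheta_2,\vartheta_3,\vartheta_4)$ in the basis $e_0,\dots,e_4$, where
\[
\vartheta_1=W/\sqrt c,\qquad \vartheta_2=(W+W')/\sqrt m.
\]
The other two coordinates define a pair of priors $G^+,G^-$ in each class:
\begin{center}
\begin{tabular}{cccc}
\toprule
Class & $\vartheta_3$ under $G^+$ & $\vartheta_3$ under $G^-$ & $\vartheta_4$\\
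\midrule
$\cG_1$ & $\omega W$ & $\omega(W+L^2)$ & $0$\\
$\cG_2$ & $\omega W$ & $\omega W+\sigma W''$ & $0$\\
$\cG_\infty$ & $\omega\zeta W$, with $\zeta=\epsilon_1\cdots\epsilon_M$ & $\omega\zeta W$, with $\zeta=\epsilon_0$ & $\delta(\epsilon_1+\dots+\epsilon_M)$\\
\bottomrule
\end{tabular}
\end{center}
In the Gaussian cases set $\zeta=1$. There are seven equally likely types of context:
\begin{itemize}
\item the \emph{constant} type $e_0$;
\item the \emph{purchase} type $-e_0+e_1$, on which playing arm 2 is called a purchase;
\item three \emph{free} types $e_0+e_i$, for $i=2,3,4$;
\item two \emph{decision} types $\iota(ze_0+e_i)$, for $i=2,3$, where $z$ is uniform on $[-\nu_i,\nu_i]$, with $\nu_2=L/\sqrt m$ and $\nu_3=L\omega$.
\end{itemize}
Halving the contexts and doubling the parameters leaves the rewards unchanged and puts us under Assumption~\ref{ass}. Indeed, $\|y\|^2\le9\{y_0^2+\sum_{i=1}^4(y_i\pm y_0)^2\}$ for every $y$ and all signs, so the first five types give $\E xx^\top\succeq I/252$. Each $\vartheta_i$ has sub-Gaussian norm $o(1)$, so $b=4$ suffices.

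\paragraph{Step 2: Accounting}
Fix an instance $j$ with $np_j=T$, and let $n_j$ be its number of arrivals. Until Step 5, $t$ counts the rounds of this instance. Condition on the arrival sequence and the context types. We may assume that
\begin{itemize}
\item $n_j=(1\pm\iota)T$, and the first $m$ rounds occur by step $n_0$;
\item for every $t\in[\iota m,n_j]$, each type occurs $(1\pm\iota)t/7$ times in the first $t$ rounds.
\end{itemize}
By Chernoff bounds, these fail with probability $O(T)e^{-\Omega(\iota^3m)}$, which affects expected rewards by $o(1)$. We also condition on the learner's randomness and on the parameters, contexts and noise of the other instances, all of which are independent of $\theta_j$.

Let $k$ be the learner's total number of purchases on instance $j$. Let $A_j$ be the event that it makes at least $c$ of them by step $n_0$. We compare the learner with a reference policy that knows the prior. The reference plays arm 2 on constant and free rounds, and maximizes the posterior mean reward on decision rounds. Its purchases are specified below.

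On constant and free rounds, the learner gains at most $o(1)$ over the reference, because $\E(1+\vartheta_i)_-=o(1/T)$. We have $|\vartheta_1|\le\iota$ unless $|W|>L^4$. So the learner's purchases cost at least $(1-\iota)\E k-o(1)$, while a fixed number $k^*$ of purchases costs exactly $k^*$ in expectation.

On a decision round of type $i$, let $\mu$ be the posterior mean of $\vartheta_i$. The best expected reward is $\iota\,\E\psi_i(\mu)$, where
\[
\psi_i(\mu)=\E_z(z+\mu)_+=\frac{(\mu+\nu_i)^2-(|\mu|-\nu_i)_+^2}{4\nu_i}.
\]
The function $\psi_i$ is convex and $1$-Lipschitz. When $\E\vartheta_i=0$, define the \emph{loss} of the round as the shortfall of its expected reward from $\iota(\nu_i^2+\E\vartheta_i^2)/(4\nu_i)$. Since $\E\vartheta_i^2-\E\mu^2$ is the expected posterior variance, we obtain two bounds.
\begin{enumerate}
\item[(i)] The learner's loss is at least $\iota/(4\nu_i)$ times the expected posterior variance of $\vartheta_i$, even if that posterior uses extra information about the parameters.
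\item[(ii)] The reference's loss is at most $\iota/(4\nu_i)$ times the mean squared error of any estimator of $\vartheta_i$ based on its past, plus $\iota\,\E(|\vartheta_i|-\nu_i)_+^2/(4\nu_i)$.
\end{enumerate}
The extra term in (ii) comes from Jensen's inequality. It is $o(1/T)$ for $i=2$ under both priors, and for $i=3$ under $G^+$. Note that $\iota/(4\nu_2)=\upsilon/4$ and $\iota\omega^2/(4\nu_3)=7g/T$.

For a decision round $t$ of type $i$, let $q_t$ be the number of earlier free rounds of type $i$. All earlier rounds of these two types together give precision at most $q_t+\iota^2t$ on $\vartheta_i$.

Consider $i=2$. If the other rounds give precision $\Gamma$ on $W$, they leave $\vartheta_2$ with variance $v/m$, where $v=1+1/(1+\Gamma)\in[1,2]$. Put $F_t(v)=1/(q_t+m/v)$. Since $q_t+m/2\ge(t+m)/16$, the learner's posterior variance of $\vartheta_2$ is at least $(1-\iota)F_t(v)$, while the free rounds suffice for $F_t(v)$. We have $F_t(v)-F_t(1)=m(1-1/v)F_t(v)F_t(1)$. Summing over decision rounds of type 2 gives
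\begin{equation}\label{eq:F}
\sum_tF_t(1)=O(L),\qquad \sum_t\big(F_t(v)-F_t(1)\big)=O(v-1),\qquad \sum_{t\le m}\big(F_t(\tfrac43)-F_t(1)\big)\ge\frac1{128}.
\end{equation}
The last sum has at least $m/8$ terms, each at least $1/(16m)$.

\paragraph{Step 3: Under $G^+$, the learner must buy early}
Reveal $\zeta$ and $\vartheta_4$ to the learner. The posterior of $(W,W')$ is then Gaussian, with covariance determined by the realized design. The precision on $W$ is at most $k/c$ from purchases and at most $\omega^2n_j\le2\iota$ from observations of $\vartheta_3$. It is at most $1$ from observations of $\vartheta_2$, even if $W+W'$ were seen exactly. So the posterior variance of $W$ is always at least $1/(2+2\iota+k/c)$.

By (i), the learner's purchase cost plus its loss on decision rounds of type 3 is at least
\[
(1-O(\iota))\,\E\Big[k+\frac g{2+k/c}\Big]-o(1)\ge(2L-2)c-o(\upsilon).
\]
Here we used $cy+g/y\ge2\sqrt{cg}=2Lc$ with $y=2+k/c$. Outside $A_j$, we have $\Gamma\le1+2\iota\le2$ during the first $m$ rounds, and hence $v\ge4/3$. By (i) and \eqref{eq:F}, its loss on decision rounds of type 2 is at least
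\[
\frac\upsilon4\sum_tF_t(1)+\frac\upsilon{512}\PP(A_j^c)-o(\upsilon).
\]

The reference makes $k^*=\lceil(L-2)c\rceil$ purchases as early as possible. Since $k^*=o(\iota m)$, it finishes by round $\lceil\iota m\rceil$. Until then its mean squared error for $\vartheta_2$ is at most $2/m$, and afterwards it has $v\le1+1/(L-1)$. By (ii) and \eqref{eq:F}, its loss on decision rounds of type 2 is at most $\frac\upsilon4\sum_tF_t(1)+o(\upsilon)$.

From round $\iota T$ on, the reference has $q\ge\iota T/8\ge m/\iota$ free observations of each type. Those of $\vartheta_2$ give precision $q/(q+m)\ge1-\iota$ on $W$. Together with its purchases, they estimate $W$ with mean squared error at most $1/(L-\iota)$. In the non-Gaussian case, $\vartheta_4$ lies on a lattice of spacing $2\delta$ and determines $\zeta$. Rounding the average of its observations recovers $\zeta$ except with probability at most $2e^{-\delta^2q/2}\le2e^{-L^2/16}$. Before round $\iota T$, use the estimator $0$ for $\vartheta_3$. By (ii), the reference's purchase cost plus its loss on decision rounds of type 3 is at most
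\[
k^*+g/L+O(\iota g)+o(1)=(2L-2)c+o(\upsilon).
\]
Subtracting and removing the conditioning gives
\begin{equation}\label{eq:plus}
\cE_j(\pi,G^+)\ge\frac\upsilon{512}\,\PP_{G^+}(A_j^c)-o(\upsilon).
\end{equation}

\paragraph{Step 4: Under $G^-$, the learner must not buy much}
Now the reference makes no purchases. Reveal $W$ to the learner. By (i), (ii) and \eqref{eq:F} with $v=2$, the learner gains $O(\upsilon)$ on decision rounds of type 2.

We show that it also gains $O(\upsilon)$ on decision rounds of type 3. For this, reveal in addition the reward of arm 2 on every earlier free or decision round of type 3. These rewards have a total precision $q'\le\min\{t,q_t+\iota^2t\}$ that is fixed by the types.

\emph{Class $\cG_1$.} We have $z+\vartheta_3>0$ unless $W<L-L^2$. Always playing arm 2 is thus within $o(1/T)$ of optimal on each round.

\emph{Class $\cG_2$.} Put $v_t=\sigma^4q_t/(1+\sigma^2q_t)$. The posterior mean based on the free rounds alone is centered Gaussian with variance at least $v_t$. The learner's posterior mean is centered Gaussian with variance $v_t'=\omega^2+\sigma^4q'/(1+\sigma^2q')$. Since $\psi_3$ is convex and $1$-Lipschitz, the gain in round $t$ is at most $\iota(\sqrt{v_t'}-\sqrt{v_t})$. For $t\ge\iota m$ we have $v_t'\le\omega^2+(1+\iota)v_t$ and $v_t\asymp\sigma^4t$. These rounds contribute at most
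\[
\iota\sum_t\frac{\omega^2+\iota v_t}{\sqrt{v_t}}
=O\Big(\frac{\iota\omega^2\sqrt T}{\sigma^2}+\iota^2\sigma^2T^{3/2}\Big)
=O\big(\iota\omega T(L^{-4}+\iota L^4)\big)=O(\upsilon).
\]
Each earlier round contributes at most $\iota\sqrt{v_t'}=O(\iota L^4\omega)$, for a total of $O(\iota^2L^4\omega m)=O(\upsilon)$.

\emph{Class $\cG_\infty$.} Given $W$ and the other coordinates, $\vartheta_3$ is uniform on $\{-a,a\}$ with $a=\omega|W|$. For a standard normal $Z$, the posterior mean satisfies
\[
\E[\mu^2\mid W]=\E[\mu\vartheta_3\mid W]=a^2\,\E_Z\tanh\big(a^2q'+a\sqrt{q'}Z\big)\le a^4q',
\]
because $\tanh$ is odd and $1$-Lipschitz. So $\E\mu^2\le6\omega^4T\le6\iota\omega^2$. The learner earns at most $\iota(\nu_3^2+\E\mu^2)/(4\nu_3)$ per round, and the reference earns at least $\iota\psi_3(0)=\iota\nu_3/4$. The total gain is $O(\iota g)=o(\upsilon)$.

In every case $\E k\ge c\,\PP(A_j)$. Removing the conditioning gives
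\begin{equation}\label{eq:minus}
\cE_j(\pi,G^-)\ge\frac{L\upsilon}2\,\PP_{G^-}(A_j)-O(\upsilon).
\end{equation}

\paragraph{Step 5: The two priors cannot be distinguished in time}
We bound the total variation distance between the laws of the whole history up to step $n_0$. Reveal all arrivals and contexts, the values of $(W,W',\zeta)$ for every instance, and the rewards of both arms in every step. The history is a randomized function of these data. The arrivals, contexts and $(W,W',\zeta)$ have the same law under both priors, and given them the instances are independent. Let $n_i'$ be the number of arrivals at instance $i$ by step $n_0$. Then $\E n_i'\le2\varrho m$ and $\E n_i'^2\le5\varrho^2m^2$.

In the Gaussian cases, the observations of $\vartheta_3-\omega W$ in instance $i$ reduce to one sufficient statistic of precision $q\le n_i'$. Its law is $\cN(0,1/q)$ under $G^+$. Under $G^-$ it is $\cN(L^2\omega,1/q)$ for $\cG_1$ and $\cN(0,1/q+\sigma^2)$ for $\cG_2$. The KL divergences are at most $qL^4\omega^2/2$ and $q^2\sigma^4/4$, respectively. Summing over instances gives
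\[
O\big(L^{14}\varrho^\kappa N\,(m/T)^{\kappa+1}\big).
\]
Choose $m=\lfloor TL^{-32}(\varrho^\kappa N)^{-1/(\kappa+1)}\rfloor$. The hypothesis of (a) puts $m$ in the range required in Step 1, and the divergence is $o(1)$.

In the non-Gaussian case, only the conditional law of $\vartheta_4$ given $\zeta$ differs between the priors. The difference is $\zeta\chi^{*M}$, where $\chi$ is the signed measure with mass $\frac12$ at $\delta$ and $-\frac12$ at $-\delta$. Given $q\le8m$ observations of $\vartheta_4$, the total variation distance is at most
\[
\big\|\chi^{*M}*\cN(0,1/q)\big\|_1\le\big\|\chi*\cN(0,1/(qM))\big\|_1^M\le(\delta^2qM)^{M/2}\le8^{-M/2}\le e^{-M}.
\]
With $\varrho=1$ we have $\PP(n_i'>8m)\le e^{-4m}$, so the total distance is at most $N(e^{-M}+e^{-4m})$. Choose $m=\lfloor TL^{-32}/\log N\rfloor$. The hypothesis of (b) puts $m$ in the required range and gives $\min\{m,M\}\ge L\log N$. The distance is again $o(1)$.

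In all cases, $\PP_{G^+}(A_j^c)+\PP_{G^-}(A_j)\ge1/2$ for large $T$, so one of the two probabilities is at least $1/4$. Excess regrets are nonnegative, so \eqref{eq:plus} and \eqref{eq:minus} give
\[
\cE_j(\pi,G^+)+\cE_j(\pi,G^-)\ge\upsilon/4096=L^{-9}\sqrt m/4096 .
\]
This holds for $j=1$. When $\varrho=1$ it holds for every $j$, and hence for the average. Substituting the values of $m$ proves the theorem.\qed

\section{Useful Lemmas}

\begin{lemma}\label{lem:gap}
Let $\mu,\tilde\mu\in\mathbb R^K$ have gaps $\Delta_k$ and $\tilde\Delta_k$. If $|\tilde\mu_k-\mu_k|\le\Delta_k/2+e$ for all $k$, then $|\tilde\Delta_k-\Delta_k|\le\Delta_k/2+2e$.
\end{lemma}
\begin{proof}
Every $\tilde\mu_k$ is at most $\max\mu+e$, and an optimal arm for $\mu$ has $\tilde\mu_k\ge\max\mu-e$. So the two maxima differ by at most $e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Put $\gamma=\sqrt m$. By Lemma~\ref{lem:self}, there is a deterministic $\alpha\lesssim1$ such that w.h.p.\ $\|\hat\theta_t-\theta\|_{V_t}\le\alpha$ for all $t\le m+1$. Then
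\[
|\langle\hat\theta_t-\theta,\phi\rangle|\le\alpha\sqrt{w_t}\le\frac{\gamma w_t}2+\frac{\alpha^2}{2\gamma}.
\]
Comparing the index of $a_t(x)$ with that of any arm $k$ gives
\begin{equation}\label{eq:index}
\Delta(x,a_t(x))+\frac\gamma2w_t(x,k)\le\Delta(x,k)+h_t(x),\qquad h_t(x):=\frac{3\gamma}2w_t(x,a_t(x))+\frac{\alpha^2}\gamma.
\end{equation}
Lemma~\ref{lem:self} also gives $\sum_tw_t(x_t,a_t(x_t))\lesssim1$. Since $w_t\le1$, the scalar case of Lemma~\ref{lem:chernoff} gives $\sum_t\E_xw_t(x,a_t(x))\lesssim1$ w.h.p. Taking $k$ optimal in \eqref{eq:index} and summing proves (a).

Let $h=\frac1m\sum_{t\le m}h_t$. Then $\E_xh\lesssim1/\gamma$ and $\alpha^2/\gamma\le h\lesssim\gamma$. By Lemma~\ref{lem:chernoff}, the sum of $h$ over $T$ fresh contexts is w.h.p.\ at most $2T\,\E_xh+L_0\sup h\lesssim T/\gamma$, since $m\le T$. This proves (c) for a suitable $c_*$.

As $w\le w_t$, averaging \eqref{eq:index} over $t$ gives $\gamma w\le2\Delta+2h$. It follows that
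$|\langle\hat\theta-\theta,\phi\rangle|\le\gamma w/4+\alpha^2/\gamma\le\Delta/2+3h/2$. Lemma~\ref{lem:gap} completes (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:replay}]
Let $\bar V=\sum_{t\le m}\E_x\,\phi(x,a_t(x))\phi(x,a_t(x))^\top$. Lemma~\ref{lem:chernoff} applied to the pilot gives $V\preceq2\bar V+(1+L_0)I$ w.h.p. Given $\tau$, the mean of $U$ is $\succeq\bar V+3L_0I$, so the same lemma gives $2U\succeq\bar V+L_0I$ w.h.p. Hence $4U\succeq V$. The replay's design does not depend on its own rewards. Given $\theta$, $\tau$ and that design, the least squares estimate is therefore $\cN(\theta,U^{-1})$.
\end{proof}

\begin{lemma}\label{lem:sim}
Suppose an adaptive experiment observes rewards $\cN(\langle\theta,\phi_t\rangle,1)$ and always satisfies $\sum_t\phi_t\phi_t^\top\preceq A$, for a given $A\succ0$. Then it can be simulated exactly from $Y\sim\cN(\theta,A^{-1})$ without knowledge of $\theta$.
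\end{lemma}
\begin{proof}
Let $S=AY\sim\cN(A\theta,A)$. For the first feature $\phi$, put $A'=A-\phi\phi^\top\succeq0$. Consider independent $y\sim\cN(\langle\theta,\phi\rangle,1)$ and $S'\sim\cN(A'\theta,A')$. Their likelihood ratio with respect to $\theta=0$ is $\exp\{\langle\theta,\phi y+S'\rangle-\theta^\top A\theta/2\}$. So $\phi y+S'$ is sufficient, and it has the law of $S$. We can thus draw $(y,S')$ given $S$ without knowing $\theta$. Return $y$, and repeat with $(S',A')$.
\end{proof}

\begin{lemma}\label{lem:horizon}
Let $np_j=T$. Then $\inf_\pi R_{j,n}(\pi,G)\ge(1-T^{-1/2})\,r_T^*(G)$. Suppose also that a $T$-round policy with expected regret $r$ is started on instance $j$ at a fixed step. If it is extended by reusing the decision rule of a uniformly chosen round, its expected regret is at most $(1+T^{-1/2})\,r$.
\end{lemma}
\begin{proof}
A round's decision rule is the possibly randomized map from contexts to arms determined by the preceding history. On a fresh context it has the same expected regret as in its own round. Extending a $t$-round policy to $t'\ge t$ rounds therefore multiplies its expected regret by $t'/t$. The second claim follows from $\E|n_j-T|\le\sqrt T$.

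The same extension shows that $r_t^*\ge\min\{1,t/T\}\,r_T^*$. Given the arrivals and the parameters, contexts and noise of the other instances, any policy acts on instance $j$ as an $n_j$-round policy. Hence $R_{j,n}\ge\E\,r^*_{n_j}$, which gives the first claim.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{abbasi}]\label{lem:self}
For predictable features with $\|\phi_t\|\le1$ and standard Gaussian noise, with probability at least $1-T^{-20}$,
\[
\|\hat\theta_t-\theta\|_{V_t}\le\|\theta\|+\sqrt{D\log(1+T)+40\log T}\qquad\text{for all }t\le T+1.
\]
Moreover, $\sum_{t\le T}\|\phi_t\|^2_{V_t^{-1}}\le2D\log(1+T)$ always.
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $0\preceq X_t\preceq I$ be a finite adapted sequence of matrices of size at most $D$. Put $S=\sum_tX_t$ and $\bar S=\sum_t\E_{t-1}X_t$. With probability at least $1-2T^{-20}$,
\[
S\preceq2\bar S+L_0I\qquad\text{and}\qquad\bar S\preceq2S+2L_0I.
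\]
\end{lemma}
\begin{proof}
For real $a$, the trace exponential of the partial sums of $aX_t-\log\E_{t-1}e^{aX_t}$ is a supermartingale \citep{tropp}. Since $\log\E_{t-1}e^{aX_t}\preceq(e^a-1)\E_{t-1}X_t$, we get $\E\tr\exp\{aS-(e^a-1)\bar S\}\le D$. Apply Markov's inequality with $a=1$ and $a=-1$.
\end{proof}

\end{document}
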